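# INTERNAL MODELS FOR BOUNDED-ERROR TRACKING. THE LEAST CONTROLLER ORDER IN THE LINEAR TRACKING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known linear plant has to follow a reference model without stable modes, with bounded error, while bounded disturbances act on the dynamics and on every measurement. We ask how many states the controller needs if it may be nonlinear (locally Lipschitz), time-varying and of unbounded gain. Under controllability, observability and solvability of the regulator equations, a rank index determines the least order to within the plant order plus two, however large the reference model is. For tracking of the whole state by error feedback, it determines the least order to within one. If the target variable is measured, two states with exponentially growing gains always suffice. If only the error is measured, the relative degree is at least two, and both the error and its rate must stay bounded, every such controller needs as many states as the reference model.

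*Keywords:* tracking problem, internal model principle, controller order, bounded disturbances.

## 1. Introduction

The method of invariant ellipsoids [1] bounds the state of a system with bounded disturbances. Peregudin [2] replaced ellipsoids by cylinders, so that a tracking error can be bounded while the plant and the reference diverge. In [2] the controller order is prescribed, and the solvability conditions are only sufficient. In one example there a static controller follows an unstable reference, and in the other the design returns a full copy of the unstable dynamics. This raises the question of how much of the reference model a bounded error forces into the controller.

For exact regulation by linear time-invariant controllers, the answer is the internal model principle [3]. Its nonlinear versions [4, 5] and the minimal-order result of [6] also concern an error that tends to zero. On the other hand, funnel controllers bound the error by high gain without an internal model [7]. They use derivatives of the output and, for non-minimum-phase plants, a redefined output and reference [8]. We know of no lower bound on the order that covers arbitrary gains and requires only a bounded error.

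The aim of this paper is to give such a bound and nearly attain it. Theorem 1 is an internal model principle for all locally Lipschitz controllers under measurement noise. Theorem 2 constructs linear time-varying controllers of almost the same order for controllable and observable systems. Depending on what is measured and what has to be bounded, the controller needs the whole reference model, a computable part of it, or none of it.

Several tools are borrowed. The row selection and Statement 2 belong to the theory of dynamic covers and functional observers [9]; see [10] for a recent treatment. Hiding a signal in bounded noise is the usual way to limit the accuracy of differentiators [11]. We also use Lebesgue's covering theorem [12], the strongly reachable subspace [13], and the idea of a generalized hold [14].

Notation: $|\cdot|$ is the Euclidean norm, $\|d\|_\infty=\operatorname{ess\,sup}_{t\ge0}|d(t)|$, $X^+$ is the pseudoinverse, $\operatorname{row}(X,Y)$ is the span of the rows of $X$ and $Y$, and $\iota_i$ is the $i$th coordinate vector. The letter $c$ denotes positive constants that may change from line to line.

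## 2. Motivating example

Let $\dot r=Sr$, $r\in\mathbb R^\nu$, where $S$ has no eigenvalues with negative real part. Let $\Gamma$ be a row such that $(\Gamma,S)$ is observable. Compare two equations for a scalar tracking error $x$:
$$
\dot x=u-\Gamma r,\qquad\qquad \ddot x=u-\Gamma r. \tag{1}
$$
In both cases the controller receives $y=x+w$ with $|w|\le1$.

The first equation needs no controller states. If $\lambda$ exceeds the growth rate of $r$, then $u=-e^{\lambda t}y$ gives
$$
\dot x=-e^{\lambda t}\big(x+w+e^{-\lambda t}\Gamma r\big),
$$
and $x$ is bounded. For the second equation we shall see that two states suffice to bound $x$, for every $\nu$.

Now ask that $\dot x$ be bounded too. Suppose that two motions have the same controller state and nearly the same $x$ and $\dot x$, but their values of $\Gamma r$ differ by a large number $\rho$. The noise can hide the difference for a time of order $\rho^{-1/2}$. During that time the controls coincide, whatever the gain, and the velocities separate by about $\rho^{1/2}$. We shall show that such pairs of motions cannot be avoided with fewer than $\nu$ states.

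## 3. Algebraic foundations

Consider the system
$$
\begin{aligned}
\dot x&=Ax+B(u-\Gamma r)+f_x, &\qquad y&=Cx+Yr+w,\\
\dot r&=Sr+f_r, & z&=Kx.
\end{aligned}\tag{2}
$$
Here $x\in\mathbb R^n$ is the deviation of the plant from the desired motion, $r\in\mathbb R^\nu$ is the state of the reference model, $y$ is the measurement, and $z\in\mathbb R^k$ is the target variable. Throughout, $B$ has full column rank, $\operatorname{rank}K=k$, and all eigenvalues of $S$ have nonnegative real parts. The case $Y=0$ is called *error feedback*.

Put $s=(x,r)$, $f=(f_x,f_r)$ and $d=(f,w)$. Then $\dot s=\mathcal As+\mathcal Bu+f$, $y=\mathcal Cs+w$ and $z=\mathcal Ks$, where
$$
\mathcal A=\begin{bmatrix}A&-B\Gamma\\0&S\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}B\\0\end{bmatrix},\quad
\mathcal C=\begin{bmatrix}C&Y\end{bmatrix},\quad
\mathcal K=\begin{bmatrix}K&0\end{bmatrix}.
$$

**Definition 1.** Go through the rows of the matrices
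$$
\mathcal C,\ \mathcal K,\ \mathcal{CA},\ \mathcal{KA},\ \mathcal{CA}^2,\ \mathcal{KA}^2,\ \dots \tag{3}
$$
in this order, and keep a row if it is not a linear combination of the preceding rows. Let $\kappa_0$ be the number of kept rows of $\mathcal K$. The *tracking index* $\kappa$ is the total number of kept rows of $\mathcal{KA},\mathcal{KA}^2,\dots$.

The index counts directions in which a large state shows up in the target before it shows up in the measurement.

**Statement 1.** *There is a subspace $\mathcal L\subset\ker\mathcal K$ of dimension $\kappa$ with the following property. If $s_l\in\mathcal L$ and $|s_l|\to\infty$, then there are $\tau_l\to0$ such that*
$$
\max_{0\le t\le\tau_l}|\mathcal Ce^{\mathcal At}s_l|\to0,\qquad
\max_{0\le t\le\tau_l}|\mathcal Ke^{\mathcal At}s_l|\to\infty .
$$

The same count gives an observer for $z$, which need not be stable.

**Statement 2.** *There are a matrix $T$ with $\kappa+\kappa_0$ rows and matrices $F,G,H,J$ such that*
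$$
T\mathcal A=FT+G\mathcal C,\qquad \mathcal K=HT+J\mathcal C. \tag{4}
$$

Both statements are proved in the Appendix.

The *strongly reachable subspace* $\mathcal S(A,B,K)$ is the limit of the increasing sequence
$$
\mathcal S_0=\{0\},\qquad \mathcal S_{j+1}=\operatorname{range}B+A(\mathcal S_j\cap\ker K), \tag{5}
$$
which becomes constant after at most $n$ steps. For scalar $u$ and $z$ with relative degree $\ell$, it is spanned by $B,\dots,A^{\ell-1}B$. In that case $x$ modulo this subspace is the state of the internal dynamics.

## 4. Analysis. A lower bound on the order

**Definition 2.** A *controller of order $q$* is a system
$$
\dot\xi=\Phi(t,\xi,y),\qquad u=\Psi(t,\xi,y),\qquad \xi\in\mathbb R^q,
$$
where $\Phi$ and $\Psi$ are measurable in $t$ and, on every bounded set, are bounded and uniformly Lipschitz in $(\xi,y)$. A closed-loop motion *has bounded error* if it exists for all $t\ge0$ and $\sup_t|z(t)|<\infty$.

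**Theorem 1.** *Let $\delta>0$. Suppose that a controller of order $q$ satisfies one of the following conditions.*

1. *For one initial state, the motion has bounded error for every measurable $d$ with $\|d\|_\infty\le\delta$.*
2. *All eigenvalues of $S$ have positive real parts. For $f=0$ and one pair $x(0),\xi(0)$, the motion has bounded error for all $r(0)$ in some ball and all measurable $w$ with $\|w\|_\infty\le\delta$.*

*Then $q\ge\kappa-(n-k)$.*

Theorem 1 is proved in the Appendix.

**Remark 1.** The bound on $z$ may depend on the motion in any way. No convergence or internal stability is assumed, and the growth of $u$, $\xi$ and the gains is unrestricted. The proof does use noise in every measurement channel and continuous dependence of motions on disturbances. It does not cover discontinuous feedback.

## 5. Synthesis. The least order in the tracking problem

### 5.1. Problem statement

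Let $q^*$ be the least order of a controller for which (2) has bounded error for every initial state and every $d$ with $\|d\|_\infty\le1$. The problem is to find $q^*$.

The form (2) covers every plant $\dot x_p=Ax_p+Bu+A_rr$ with target $z=Kx_p+K_rr$ for which the regulator equations
$$
\Pi S=A\Pi+B\Gamma+A_r,\qquad K\Pi+K_r=0
$$
are solvable. One takes $x=x_p-\Pi r$.

In the state tracking problem of [2], the target is $z=x_p-r$. Condition (15) of that paper gives $A_2-A_1=B_1\Gamma$ for some $\Gamma$, so that $\Pi=I$ and $K=I$. Unlike [2], we also allow noise in the measured reference output.

### 5.2. Main result

**Theorem 2.** *Let $(A,B)$ be controllable and $(\mathcal C,\mathcal A)$ observable.*

*(a) There is a linear time-varying controller of order at most $\kappa+\kappa_0+2$ such that, for some $c,\alpha>0$, all closed-loop motions satisfy*
$$
|z(t)|+\operatorname{dist}\big(x(t),\mathcal S(A,B,K)\big)\le c\,e^{-\alpha t}\big(|s(0)|+|\xi(0)|\big)+c\,\|d\|_\infty . \tag{6}
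$$
*Consequently,*
$$
\kappa-(n-k)\le q^*\le\kappa+\kappa_0+2 . \tag{7}
$$

*(b) If $K=I$, then (6) is achieved by a linear time-varying controller of order at most $\kappa+\operatorname{rank}Y+1$. Consequently,*
$$
\kappa\le q^*\le\kappa+\operatorname{rank}Y+1 . \tag{8}
$$
*In particular, under error feedback $q^*$ equals $\kappa$ or $\kappa+1$.*

Since $\kappa_0\le k$, the two sides of (7) differ by at most $n+2$, independently of the reference model. Estimate (6) contains both parts of the goal set in [2]: the target tends to zero without disturbances, and the state is attracted to a cylinder $\{|\mathcal Ks|\le c\}$ when $\|d\|_\infty\le1$. Invariance of this cylinder is not claimed.

The next two results describe the extreme cases, under the assumptions of Theorem 2.

**Corollary 1.** *If the target is measured, that is, $\operatorname{row}\mathcal K\subset\operatorname{row}\mathcal C$, then (6) is achieved with two states.*

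The plant may have any number of inputs and outputs, any relative degrees, and unstable zeros. The second term in (6) shows that the error is not bounded at the cost of letting the internal dynamics drift away from the desired motion.

**Corollary 2.** *Let $Y=0$, $CB=0$ and $\operatorname{row}(C,CA)\subset\operatorname{row}K$, so that the target includes the measured error $Cx$ and its rate $CAx$. Then $\nu\le q^*\le\nu+1$.*

Theorem 2 and both corollaries are proved in the Appendix.

### 5.3. Computational aspects

The design involves no matrix inequalities. It consists of four steps.

1. Reduce the rows (3), and build the model part of the controller from Statement 2.
2. Add a fast loop, which suppresses the part of the reference that is not modelled. It has one state in case (a) and is a static gain in case (b).
3. Add a slow loop with one state. It measures and removes the remaining error coordinates one at a time, including any unstable error of the model part.
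4. Let the time scale of the fast loop decrease like $e^{-\lambda t}$, where $\lambda$ exceeds the real parts of the eigenvalues of $S$.

These controllers economize only on order. Their gains grow exponentially, they use the exact system matrices, and the constant in (6) is not optimized. We claim no uniform bound on $u$ or, in case (a), on the component of $x$ in $\mathcal S(A,B,K)\cap\ker K$. By Corollary 2, that component cannot in general be bounded with so few states.

## 6. Examples

### 6.1. The additional state

Both values in Theorem 2(b) occur under error feedback. For the first equation in (1) we have $q^*=\kappa=0$, because the static law of Section 2 also tolerates a bounded $f$.

Next consider, with disturbances omitted from the notation,
$$
\dot x_1=x_2+u-r,\qquad \dot x_2=x_1+2x_2,\qquad \dot r=r,\qquad y=x_1,\qquad z=x .
$$
The assumptions of Theorem 2 hold. The kept rows are $(1,0,0)$ from $\mathcal C$, $(0,1,0)$ from $\mathcal K$, and $(0,1,-1)$ from $\mathcal{CA}$. Hence $\kappa=0$ and $q^*\le1$.

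Under any static law $u=\Psi(t,y)$, the difference $p$ of two undisturbed motions with the same $r$ satisfies
$$
\dot p_1=a(t)p_1+p_2,\qquad \dot p_2=p_1+2p_2,
$$
with $a$ locally bounded. This system preserves the nonnegative quadrant, so $p(0)=(0,1)$ gives $p_2(t)\ge e^{2t}$. One of the two motions therefore fails to have bounded error, and $q^*=1$.

### 6.2. A partial internal model

Let both equations in (1) be driven by one reference:
$$
\dot x_1=u_1-\Gamma_1r,\qquad \ddot x_2=u_2-\Gamma_2r,\qquad y=(x_1,x_2),\qquad z=(x_1,x_2,\dot x_2).
$$
Assume that the first $\nu$ of the rows $\Gamma_1,\Gamma_2,\Gamma_1S,\Gamma_2S,\dots$ are independent. Then the assumptions of Theorem 2 hold.

Modulo preceding rows, $\mathcal{CA}^{j+1}$ contributes $[0\ \ \Gamma_1S^j]$ and $\mathcal{KA}^{j+1}$ contributes $[0\ \ \Gamma_2S^j]$. Thus $\kappa=\lfloor\nu/2\rfloor$ and
$$
\lfloor\nu/2\rfloor\le q^*\le\lfloor\nu/2\rfloor+1 .
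$$
A linear time-invariant regulator must generate $u=\Gamma r$ from $y=0$, which takes $\nu$ states [3]. Growing gains remove about half of these states, and no controller of Definition 2 removes more than $\lceil\nu/2\rceil$.

## 7. Conclusion

In the presence of measurement noise, boundedness of the tracking error alone forces a lower bound on the controller order, even for nonlinear controllers of unlimited gain. For controllable and observable systems (2), this bound is accurate to within $n+2$ states in general, and to within one state for state tracking by error feedback. Closing the remaining gaps in (7) and (8), and finding the best accuracy attainable at a given order, are left open.

## APPENDIX

**Proof of Statement 1.** Put $m=n+\nu$. By the Cayley–Hamilton theorem, no row of (3) with a power $j\ge m$ is kept. The kept rows are independent. Hence there is a $\kappa$-dimensional subspace $\mathcal L$ on which the $\kappa$ rows counted by the index are independent and all other kept rows vanish.

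Every row of (3) is a combination of kept rows that do not come after it. So for $s\in\mathcal L$ and $j<m$,
$$
\mathcal Ks=0,\qquad |\mathcal{CA}^js|\le c\sum_{i<j}|\mathcal{KA}^is|,\qquad |s|\le c\sum_{i<m}|\mathcal{KA}^is| .
$$
For $0<\tau\le1$ put $\mu(\tau)=\sum_{i<m}\tau^i|\mathcal{KA}^is|$. Then $\tau^j|\mathcal{CA}^js|\le c\tau\mu(\tau)$ and $\tau^m|s|\le c\tau\mu(\tau)$. Taylor's formula and the equivalence of norms on polynomials of degree less than $m$ give
$$
\max_{[0,\tau]}|\mathcal Ce^{\mathcal At}s|\le c\tau\mu(\tau),\qquad
\max_{[0,\tau]}|\mathcal Ke^{\mathcal At}s|\ge(c_1-c\tau)\mu(\tau),
$$
where $c$ and $c_1>0$ do not depend on $s$ or $\tau$.

For $s=s_l$ with $l$ large, choose $\tau_l$ so that $\tau_l^{1/2}\mu(\tau_l)=1$. Since $\mu(\tau)\ge\tau^{m-1}|s_l|/c$, this is possible and $\tau_l\to0$. The two estimates now give the claim. ∎

**Proof of Statement 2.** Let $\mathcal K_i$ be the $i$th row of $\mathcal K$, and let $\delta_i$ be the least $j$ for which $\mathcal K_i\mathcal A^j$ is discarded. Multiplying the corresponding dependence by $\mathcal A$ shows that all higher powers are discarded too. Thus $\sum_i\delta_i=\kappa+\kappa_0$.

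Write that dependence as $\sum_{j=0}^{\delta_i}a_{ij}\mathcal A^j=0$ with $a_{ij}\in\operatorname{row}(\mathcal C,\mathcal K)$. Here $a_{i\delta_i}-\mathcal K_i$ is a combination of the rows of $\mathcal C$ and of $\mathcal K_1,\dots,\mathcal K_{i-1}$. Define
$$
T_{i1}=a_{i\delta_i},\qquad T_{i,l+1}=T_{il}\mathcal A+a_{i,\delta_i-l}\quad(1\le l\le\delta_i).
$$
Then $T_{i,\delta_i+1}=0$. Let $T$ consist of the rows $T_{il}$ with $l\le\delta_i$. Induction on $i$ gives $\mathcal K_i\in\operatorname{row}(T,\mathcal C)$. The recursion then gives $T_{il}\mathcal A\in\operatorname{row}(T,\mathcal C)$. These two inclusions are (4). ∎

**Lemma 1** [12]. *If finitely many closed sets cover $[0,1]^\nu$ and none meets two opposite faces, then some point belongs to $\nu+1$ of them. A compact subset of $\mathbb R^p$ has finite closed covers of arbitrarily small mesh in which no point belongs to more than $p+1$ sets.*

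We need the following consequence, a standard fact of dimension theory.

**Lemma 2.** *If $g:[0,1]^\nu\to\mathbb R^p$ is continuous and $p<\nu$, then on some fibre $g^{-1}(b)$ one of the coordinates takes every value in $[0,1]$.*

*Proof.* Suppose not. By compactness, each point $b$ of the image has a neighbourhood whose preimage misses $\nu$ hyperplanes $\{a_i=\theta_i(b)\}$, $i=1,\dots,\nu$, with $0<\theta_i(b)<1$. Take a cover of the image as in Lemma 1, so fine that each member lies in such a neighbourhood. The corresponding hyperplanes split the preimage of each member into disjoint closed pieces, none of which meets two opposite faces. All the pieces together cover the cube, and no point belongs to more than $p+1\le\nu$ of them. This contradicts Lemma 1. ∎

**Proof of Theorem 1.** Suppose that $q<\kappa-(n-k)$, and assume condition 1 first.

*Step 1: a uniform bound.* The disturbances with $\|d\|_\infty\le\delta$ form a complete metric space under $L^1$ convergence on bounded intervals. By Gronwall's inequality, the closed-loop state at each time depends continuously on $d$. Hence the sets $\{d:\sup_t|z(t)|\le\gamma\}$, $\gamma=1,2,\dots$, are closed. They cover the space, so by Baire's theorem one of them has an interior point $d_0$. Thus there are $\gamma$ and $t_0$ such that
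$$
\sup_t|z(t)|\le\gamma\quad\text{whenever }\|d\|_\infty\le\delta\text{ and }d=d_0\text{ on }[0,t_0]. \tag{A.1}
$$

*Step 2: a large cube of references.* The vectors $\int_0^\theta e^{St}g(t)\,dt$ with $\theta>0$ and $|g|\le\delta$ form a convex set. Its support function in a direction $b\ne0$ is $\delta\int_0^\infty|e^{S^{\rm T}t}b|\,dt$, which is infinite because $S$ has no stable modes. So this set is all of $\mathbb R^\nu$.

Given $R>0$, we can therefore find $t_1>t_0$ and functions $g_1,\dots,g_\nu$ on $[t_0,t_1]$ with
$$
|g_i|\le\delta,\qquad \int_{t_0}^{t_1}e^{S(t_1-t)}g_i(t)\,dt=\nu R\,\iota_i .
$$
For $a\in[0,1]^\nu$, use $d_0$ on $[0,t_0]$, then $f_r=\nu^{-1}\sum_ia_ig_i$, $f_x=0$, $w=0$ until $t_1$, and then $d=0$. The resulting motions $(s_a,\xi_a)$ depend continuously on $a$ and obey (A.1). They satisfy $r_a(t_1)=r_0(t_1)+Ra$.

*Step 3: two motions with the same controller state.* Choose a matrix $W$ with $n+\nu-k-\kappa$ rows such that $\ker W\cap\ker\mathcal K=\mathcal L$. The map
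$$
a\mapsto\big(\xi_a(t_1),\,Ws_a(t_1)\big)
$$
takes values in a space of dimension $q+n+\nu-k-\kappa<\nu$, so Lemma 2 applies to it.

Given an integer $l$, choose $m_l$ so that among any $m_l+1$ points of the ball $|z|\le\gamma$, two are within $1/l$ of each other. Take $R=lm_l$. Some fibre contains points at which one coordinate takes the values $0,1/m_l,\dots,1$. For two of these points, $a$ and $a'$, the difference $p_l=s_a(t_1)-s_{a'}(t_1)$ satisfies
$$
\xi_a(t_1)=\xi_{a'}(t_1),\qquad Wp_l=0,\qquad|\mathcal Kp_l|\le1/l,\qquad|p_l|\ge l .
$$
Hence $\operatorname{dist}(p_l,\mathcal L)\to0$. Apply Statement 1 to the nearest points of $\mathcal L$. For large $l$ we obtain $\tau>0$ with
$$
\max_{[0,\tau]}|\mathcal Ce^{\mathcal At}p_l|\le\delta,\qquad \max_{[0,\tau]}|\mathcal Ke^{\mathcal At}p_l|>2\gamma .
$$

*Step 4: hiding the difference.* On $[t_1,t_1+\tau]$, change the noise of motion $a'$ to $w(t)=\mathcal Ce^{\mathcal A(t-t_1)}p_l$. The new disturbance is still covered by (A.1). On this interval the pair
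$$
\big(s_a(t)-e^{\mathcal A(t-t_1)}p_l,\ \xi_a(t)\big)
$$
has the same measurement and the same control as motion $a$. It therefore solves the closed-loop equations, and by uniqueness it is the modified motion $a'$. At some instant the two targets differ by more than $2\gamma$, which contradicts (A.1).

Under condition 2, apply Baire's theorem to the pairs $(r(0),w)$, with $r(0)$ in a closed ball. This gives (A.1) for $f=0$, uniformly for $r(0)$ in a neighbourhood of some point $r_*$. In Step 2 take $r_a(0)=r_*+Re^{-St_1}a$ and $w=0$ after $t_0$. For large $t_1$ these initial values lie in that neighbourhood. Steps 3 and 4 are unchanged. ∎

The next lemma constructs the fast loop for an auxiliary system
$$
\dot\varepsilon=M\varepsilon+N(v-Zr)+E\bar v+\hat f,\qquad \sigma=L\varepsilon+\hat w, \tag{A.2}
$$
where $\varepsilon\in\mathbb R^m$, and $\hat f,\hat w$ are fixed linear functions of $d$.

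Let $\mathcal S=\mathcal S(M,N,L)$. Choose $P$ of full row rank with $\ker P=\mathcal S$, and put $\zeta=P\varepsilon$. By (5), $PN=0$ and $PM$ vanishes on $\ker P\cap\ker L$. So for $\bar v=0$ and any $v$,
$$
|\dot\zeta|\le c\,(|\zeta|+|L\varepsilon|+|d|). \tag{A.3}
$$
For $\Lambda\ge1$ and $0<h\le1/\Lambda$, let $O$ be the matrix with block rows $(\Lambda h)^jLM^j$, $0\le j<m$. Define the seminorm $\|\varepsilon\|_h=|O\varepsilon|$. It satisfies $|L\varepsilon|\le\|\varepsilon\|_h\le c|\varepsilon|$, and it does not increase when $h$ decreases.

**Lemma 3.** *There are $\Lambda$, $\tau_0$ and $c$ with the following property. Let $0<\tau\le\tau_0$, let $\tau/h$ be an integer, and let $0<h\le\tau^2$. Then there is a linear controller on $[0,\tau]$, with input $\sigma$, output $v$ and one state $\eta$, such that for $\bar v=0$*
$$
\begin{aligned}
\max_{[0,\tau]}\,(|\zeta|+|L\varepsilon|)&\le c\,(V(0)+\Delta),\\
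|\zeta(\tau)-\zeta(0)|&\le c\,(\tau V(0)+\Delta),\\
V(\tau)&\le c\,(|\zeta(0)|+\tau V(0)+\Delta).
\end{aligned}\tag{A.4}
$$
*Here $V=|\zeta|+\|\varepsilon\|_h+|\eta|$ and $\Delta=\operatorname{ess\,sup}_{[0,\tau]}(|d|+h|r|)$. If $LN$ has full column rank, the state $\eta$ can be omitted.*

*Proof.* First let $LN$ have full column rank. Then $\mathcal S=\operatorname{range}N$. Take $\Lambda=1$ and $v=-(LN)^+\sigma/h$, and put $p=(LN)^+L\varepsilon$. The quantities $|\varepsilon|$, $|\zeta|+|p|$ and $V$ are equivalent, uniformly in $h$. From (A.2) we get $|h\dot p+p|\le c(\Delta+h|\varepsilon|)$. Together with (A.3), this gives
$$
|p(t)|\le e^{-t/h}|p(0)|+c(\Delta+h\max|\varepsilon|),\qquad
|\zeta(t)-\zeta(0)|\le c\tau(\max|\varepsilon|+\Delta).
$$
For small $\tau_0$ it follows that $\max|\varepsilon|\le c(V(0)+\Delta)$. Since $e^{-\tau/h}\le\tau$, all of (A.4) follows.

Now consider the general case. Until $\Lambda$ is fixed, all constants are independent of $\Lambda$ and $h$. The Cayley–Hamilton theorem gives $\Lambda h\|M\varepsilon\|_h\le c\|\varepsilon\|_h$. Hence
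$$
\|(e^{Mt}-I)\varepsilon\|_h\le c\Lambda^{-1}\|\varepsilon\|_h,\qquad0\le t\le h. \tag{A.5}
$$
Choose $\beta_1,\dots,\beta_\ell\in\mathcal S$ so that the vectors $O\beta_i$ form an orthonormal basis of $O\mathcal S$. Put $\rho_i=(O\beta_i)^{\rm T}O$ and $Q=I-\sum_i\beta_i\rho_i$. Then $Q=\prod_i(I-\beta_i\rho_i)$ and
$$
\|Q\varepsilon\|_h=\min_{\beta\in\mathcal S}\|\varepsilon-\beta\|_h\le c|P\varepsilon|. \tag{A.6}
$$

The controller repeats a cycle of length $h$, divided into $3\ell+1$ equal slots. The first slot erases $\eta$. It is followed, for $i=1,\dots,\ell$, by the three slots *measure $i$, correct $i$, erase*. In each slot, $\varphi\ge0$ is a rescaled copy of a fixed smooth function, with integral one and support inside the slot. Thus $\int|\varphi^{(j)}|\le ch^{-j}$ for $j<m$. We describe the slots and their effect when $d=0$ and $r=0$.

*Erase.* Put $v=0$ and $\dot\eta=-(\ln\Lambda)\varphi\eta$. This divides $\eta$ by $\Lambda$.

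*Measure $i$.* Write $(O\beta_i)^{\rm T}=(a_0,\dots,a_{m-1})$ in blocks. Put $v=0$ and
$$
\dot\eta=\sum_{j<m}(-\Lambda h)^j\varphi^{(j)}a_j\sigma .
$$
Integration by parts shows that $\eta$ gains $\int\varphi\,\rho_i\varepsilon\,dt$. The coefficient of $\sigma$ has $L^1$ norm at most $c\Lambda^m$.

*Correct $i$.* By (5), there are vectors $b_0=0,b_1,\dots,b_m=\beta_i$ and $v_0,\dots,v_{m-1}$ with $b_{j+1}=Mb_j+Nv_j$ and $Lb_j=0$ for $j<m$. Put $\dot\eta=0$ and $v=-\eta\sum_{j<m}v_j\varphi^{(m-1-j)}$. With time counted from the start of the slot, differentiation verifies that the forced response is
$$
-\eta\sum_{j<m}b_j\varphi^{(m-1-j)}(t)-\eta\int_0^te^{M(t-t')}\beta_i\varphi(t')\,dt' .
$$
The first sum lies in $\ker L$ and vanishes at the end of the slot. By (A.5), the integral is bounded in $\|\cdot\|_h$, and at the end of the slot it is within $c/\Lambda$ of $\beta_i$.

Put $p=\|\varepsilon\|_h+|\eta|$. By (A.5), the three kinds of slot perform the maps
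$$
\eta\mapsto0,\qquad\eta\mapsto\eta+\rho_i\varepsilon,\qquad\varepsilon\mapsto\varepsilon-\beta_i\eta,
$$
with errors at most $cp/\Lambda$ in the seminorm $p$. These maps are uniformly bounded in that seminorm. So a cycle sends $(\varepsilon,\eta)$ to $(Q\varepsilon,0)$ with error at most $cp/\Lambda$, where $p$ is taken at the start of the cycle. Throughout the cycle, $|L\varepsilon|\le cp$. Fix $\Lambda$ so that the error is at most $p/2$, and require $\Lambda\tau_0^2\le1$.

Now restore $d$ and $r$. On a given cycle, subtract from $\varepsilon$ the open-loop response to $\hat f-NZr$ from the zero state. This response has norm at most $c\Delta$. The remainder obeys the undisturbed equation, with measurement noise of size at most $c\Delta$. That noise changes the result of each measuring slot by at most $c\Delta$.

Let $p_j$ be the value of $p$ at time $jh$. Using (A.6), we obtain
$$
p_{j+1}\le\tfrac12p_j+c\,(|\zeta(jh)|+\Delta),\qquad |L\varepsilon|\le c\,(p_j+\Delta)\ \text{ on }[jh,(j+1)h].
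$$
Thus $p_j\le2^{-j}p_0+c(\max|\zeta|+\Delta)$, and (A.3) gives
$$
\max|\zeta-\zeta(0)|\le c\tau(\max|\zeta|+p_0+\Delta).
$$
For small $\tau_0$ these estimates yield the first two lines of (A.4). The third follows because $2^{-\tau/h}\le\tau$. ∎

**Proof of Theorem 2.** The lower bounds follow from Theorem 1. The controller will consist of a model part $x_c$, the fast loop, and one further state $\vartheta$. Write $\bar v=(\bar v_1,\bar v_2)$ and $E=\operatorname{diag}(B,I)$.

*Step 1: the model part in case (a).* Take the matrices of Statement 2 and put
$$
u=v+\bar v_1,\qquad\dot x_c=Fx_c+Gy+T\mathcal Bu+\bar v_2,\qquad\sigma=Hx_c+Jy .
$$
By (4), $\varepsilon=(x,\,x_c-Ts)$ satisfies (A.2) with
$$
M=\begin{bmatrix}A&0\\0&F\end{bmatrix},\qquad N=\begin{bmatrix}B\\0\end{bmatrix},\qquad L=\begin{bmatrix}K&H\end{bmatrix},\qquad Z=\Gamma .
$$
Here $\mathcal S=\mathcal S(A,B,K)\times\{0\}$ and $z=L\varepsilon-H(x_c-Ts)$. Hence the left side of (6) is at most $c(|\zeta|+|L\varepsilon|)$. The states $x_c,\eta,\vartheta$ number $\kappa+\kappa_0+2$.

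*Step 2: the model part in case (b).* By (4), the space $\mathcal T=\operatorname{row}(T,\mathcal C)$ contains the rows of $[I\ \ 0]$ and satisfies $\mathcal{TA}\subset\mathcal T+\operatorname{row}(\mathcal{CA})$. Its dimension is at most
$$
\kappa+\kappa_0+\operatorname{rank}\mathcal C=\kappa+n+\operatorname{rank}Y .
$$
So $\mathcal T$ is the row space of $\operatorname{diag}(I,T_r)$, where $T_r$ has at most $\kappa+\operatorname{rank}Y$ rows, and they are independent.

Put $Y_1=YS-CB\Gamma$, which is the block of $\mathcal{CA}$ acting on $r$. Taking the last $\nu$ columns in the inclusions above gives
$$
\operatorname{row}Y\subset\operatorname{row}T_r,\qquad\operatorname{row}(T_rS,B\Gamma)\subset\operatorname{row}(T_r,Y_1).
$$
Let the rows of $Z$ complete those of $T_r$ to a basis of $\operatorname{row}(T_r,Y_1)$. Since $B$ has full column rank, there are matrices $Y_0$ and new $F,G,H,J$ with
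$$
Y=Y_0T_r,\qquad T_rS=FT_r+GZ,\qquad\Gamma=HT_r+JZ .
$$
Put
$$
u=Hx_c+Jv+\bar v_1,\qquad\dot x_c=Fx_c+Gv+\bar v_2,\qquad\sigma=y-Y_0x_c .
$$
Then $\varepsilon=(x,\,x_c-T_rr)$ satisfies (A.2) with
$$
M=\begin{bmatrix}A&BH\\0&F\end{bmatrix},\qquad N=\begin{bmatrix}BJ\\G\end{bmatrix},\qquad L=\begin{bmatrix}C&-Y_0\end{bmatrix}.
$$
Moreover, $Y_1=(Y_0F-CBH)T_r-LNZ$. By the choice of $Z$, the matrix $LN$ has full column rank. So the fast loop is static, and $|\varepsilon|\le c(|\zeta|+|L\varepsilon|)$. The states $x_c,\vartheta$ number at most $\kappa+\operatorname{rank}Y+1$.

In both cases $(M,E)$ is controllable, and it remains to estimate $|\zeta|+|L\varepsilon|$.

*Step 3: the slow loop.* Divide time into periods, each consisting of $3\dim\zeta+1$ windows of length $\tau<\min(\tau_0,1)$. The fast loop of Lemma 3 runs in every window.

Fix $\lambda$ greater than the real parts of the eigenvalues of $S$. Choose $h$ constant on each period, nonincreasing from period to period, admissible in Lemma 3, and such that $h\le e^{-\lambda t}$ throughout the period. Then, for some $\alpha_1>0$,
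$$
h|r(t)|\le c\,\big(e^{-\alpha_1t}|r(0)|+\|d\|_\infty\big). \tag{A.7}
$$
The first window of a period erases $\vartheta$. It is followed, for each coordinate $\zeta_i$, by the three windows *measure $i$, correct $i$, erase*. Below, $c$ is independent of $\tau$ and $h$, while $c_\tau$ may depend on $\tau$. Time is counted from the start of the window.

*Erase.* Put $\bar v=0$ and $\dot\vartheta=\tau^{-1}(\ln\tau)\vartheta$. This multiplies $\vartheta$ by $\tau$.

*Measure $i$.* Put $\bar v=0$. Let $X=(s,x_c)$, $\mathcal A_e=\operatorname{diag}(\mathcal A,0)$ and $\mathcal C_e=\operatorname{diag}(\mathcal C,I)$. Then
$$
\dot X=\mathcal A_eX+(\mathcal Bu,\dot x_c)+(f,0),\qquad (y,x_c)=\mathcal C_eX+(w,0),
$$
and $\zeta_i=g_iX$ for a constant row $g_i$. The pair $(\mathcal C_e,\mathcal A_e)$ is observable. So there is a continuous row $b(t)$ for which the solution of
$$
\dot g=-g\mathcal A_e+b\,\mathcal C_e,\qquad g(0)=0,
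$$
satisfies $g(\tau)=g_i$. Put
$$
\dot\vartheta=b(t)\begin{bmatrix}y\\x_c\end{bmatrix}+g(t)\begin{bmatrix}\mathcal Bu\\\dot x_c\end{bmatrix}.
$$
This law is admissible, because $u$ and $\dot x_c$ are known linear functions of $y$ and the controller state. Comparison with $\frac{d}{dt}(gX)$ shows that $\vartheta$ gains $\zeta_i(\tau)$ with error at most $c_\tau\Delta$, however large $u$ is.

*Correct $i$.* By controllability, there is a continuous $\bar v^0$ for which the solution of $\dot\varepsilon^0=M\varepsilon^0+E\bar v^0$, $\varepsilon^0(0)=0$, satisfies $\varepsilon^0(\tau)=-P^+\iota_i$. Put $\dot\vartheta=0$ and $\bar v=\vartheta\bar v^0$. Feed the fast loop with $\sigma-\vartheta L\varepsilon^0$ in place of $\sigma$. Then Lemma 3 applies to $\varepsilon-\vartheta\varepsilon^0$. At the end of the window, $\varepsilon$ differs from this vector by $-\vartheta P^+\iota_i$.

*Step 4: contraction.* Put $U=V+|\vartheta|$. By (A.4), every window satisfies $U(\tau)\le cU(0)+c_\tau\Delta$. On the pair $(\zeta,\vartheta)$, the three kinds of window perform the maps
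$$
\vartheta\mapsto0,\qquad\vartheta\mapsto\vartheta+\zeta_i,\qquad\zeta_i\mapsto\zeta_i-\vartheta,
$$
with errors at most $c\tau U(0)+c_\tau\Delta$. Applied in the prescribed order, these maps set all coordinates of $\zeta$ to zero before the last window.

Let $U_j$ be the value of $U$ at the start of period $j$, and let $\Delta_j$ be the largest $\Delta$ over its windows. At the start of the last window we therefore have $|\zeta|\le c\tau U_j+c_\tau\Delta_j$. That window erases $\vartheta$, and the third line of (A.4) bounds $V$ at its end. Decreasing $h$ does not increase $V$. Hence
$$
U_{j+1}\le c\tau U_j+c_\tau\Delta_j .
$$
Fix $\tau$ so that $c\tau\le1/2$. Inside period $j$, the first line of (A.4) and the boundedness of $\varepsilon^0$ give $|\zeta|+|L\varepsilon|\le c_\tau(U_j+\Delta_j)$. Iterating the inequality for $U_j$ and using (A.7) proves (6). ∎

**Proof of Corollary 1.** Every row of $\mathcal{KA}^j$ is a combination of the rows of $\mathcal{CA}^j$. So $\kappa=\kappa_0=0$, and Theorem 2(a) applies. ∎

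**Proof of Corollary 2.** Here $\mathcal C=[C\ \ 0]$ and $\mathcal{CA}=[CA\ \ 0]$, and the rows of both lie in $\operatorname{row}\mathcal K$. So exactly $k$ rows are kept from $\mathcal C$ and $\mathcal K$ together. Every row of $\mathcal{CA}^{j+1}$ lies in $\operatorname{row}(\mathcal{KA}^j)$ and is discarded. By observability, $n+\nu$ rows are kept in all. Thus $\kappa=n+\nu-k$, and Theorem 1 gives $q^*\ge\nu$.

For $K=I$ the same count gives $\kappa=\nu$. By Theorem 2(b), a controller of order at most $\nu+1$ bounds $x$, and hence also $z$. ∎
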